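\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\sA}{\mathsf A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}

\title{Constant-Sample Certification of Rare Error Bursts\\
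for $k$-local Lindbladians of Bounded Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-8ex}

\begin{abstract}
A burst is a time step in which more than a fraction $b$ of $n$ qubits fail. We certify that bursts have probability at most $\delta$ from a number of experiments that depends on neither $n$ nor $\delta$. The noise is generated by an unknown time-independent Lindbladian with $k$-local Hamiltonian terms and jump operators. Faults are counted after Pauli twirling, and preparations and measurements are ideal. We are given a constant bound, not necessarily small, either on the weighted interaction strength or, for unital noise, on a weaker strength in which Hamiltonian couplings add in quadrature. For fixed $k,b$ and $n\ge\operatorname{polylog}(1/\delta)$, our test uses $\cO(\log(1/\eta))$ product-state experiments and errs with probability at most $\eta$. It rejects if the burst probability exceeds $\delta$. It accepts if the fraction of faulty qubits has mean below $b/\operatorname{polylog}(1/b)$ and variance below $1/\operatorname{polylog}(1/\delta)$ throughout the step. Under the same bound on the mean, we prove that a mean absolute deviation of at most $\Delta$, with $\Delta\ge n^{-1/4}$, forces burst probability $\exp(-\widetilde\Omega(\Delta^{-1/(k-1)}))$, and that this exponent is optimal. In contrast, checking the Aharonov--Kitaev--Preskill threshold condition takes evolution time $\Omega(n^{(k-1)/2})$, and certification without locality takes $\Omega(1/\delta)$. With instantaneous, weakly noisy gates and arbitrary connectivity, the certificate implies fault tolerance, even for many-body couplings that are not summable.
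\end{abstract}

\tableofcontents

\section{Introduction}
One of the main reasons to characterize the noise of a quantum processor is to decide whether it can compute fault-tolerantly. For Markovian noise, characterization has advanced quickly. M\"obus, Bergamaschi, Stilck Fran\c ca and Rouz\'e~\cite{MBFR} learn an unknown $k$-local Lindbladian from short-time product-state experiments, given a bound on its weighted interaction strength. Related algorithms appear in~\cite{Arad,LTW,ChenYu}. The weighted strength is also the quantity that the threshold theorem of Aharonov, Kitaev and Preskill~\cite{AKP} requires to be small for Hamiltonian noise. It is therefore natural to learn the generator and then check that hypothesis. Without sparsity, the necessary sitewise accuracy costs $\widetilde\cO(n^{2k-2})$ samples in~\cite{MBFR}. We show that every method of checking the hypothesis needs polynomially many short experiments.

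What fault tolerance needs is a tail bound. A computation of depth $T$ can be ruined by one step in which a sizeable fraction of the qubits fail together, so such bursts must have probability $\delta\ll1/T$. Observing no burst in $N$ experiments only supports $\delta\lesssim1/N$. Direct testing thus takes as long as the computation it is meant to justify. We ask:
\begin{center}
\textit{Can a few short-time experiments certify that error bursts are far rarer\\ than any event those experiments could have observed?}
\end{center}

We answer this positively for the model of~\cite{MBFR}, and for a class of unital generators whose weighted strength may diverge with $n$. A constant number of experiments suffices. Each one prepares a random product state, waits, and counts the qubits that have flipped. The reason is that in these models a mechanism that produces rare bursts must also change the flip count in \emph{typical} runs, either by raising it or by making it fluctuate.

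Our starting point is the marginal identity of~\cite[Sec.~3.2]{MBFR}: local data reveal sums of $\chi$-coefficients over their diagonal extensions. Undoing these sums is the expensive part of learning. For the diagonal coefficients of the channel, however, the sums are the marginal fault probabilities, and we work with them directly.

\subsection{Main result}
Fix $k\ge2$. During one time step of length $t$, the $n$ qubits evolve under
\begin{equation}\label{eq:model}
\cL=-i[H,\bullet]+\sum_\mu\cD_\mu,\qquad
H=\sum_{1\le\wt(\bP)\le k}h_{\bP}\bP,\qquad
\cD_\mu=L_\mu\bullet L_\mu^\dagger-\tfrac12\{L_\mu^\dagger L_\mu,\bullet\}.
\end{equation}
Here $\bP$ ranges over Pauli strings. Each $L_\mu$ is traceless, acts on a set $e_\mu$ of at most $k$ qubits, and has rate $\gamma_\mu:=2^{-n}\Tr(L_\mu^\dagger L_\mu)$. With $\gamma(i):=\sum_{\mu:\,i\in e_\mu}\gamma_\mu$, define
\begin{equation*}
\alpha_1:=\max_i\Bigl[\sum_{\bP:\,i\in\supp\bP}|h_{\bP}|+\gamma(i)\Bigr],\qquad
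\alpha_2:=\max_i\Bigl[\Bigl(\sum_{\bP:\,i\in\supp\bP}h_{\bP}^2\Bigr)^{1/2}+\gamma(i)\Bigr].
\end{equation*}
We are given a constant $K\ge1$ and are told that one of two promises holds, and which one:
\begin{itemize}
\item[(S)] \emph{Summable noise:} $t\alpha_1\le K$.
\item[(U)] \emph{Unital, square-summable noise:} $\cL(I)=0$ and $t\alpha_2\le K$.
\end{itemize}
Promise (S) contains the main model of~\cite{MBFR}, whose weighted strength bounds $\alpha_1$ up to a factor depending on $k$ \cite[Lem.~4.1 and App.~B]{MBFR}. It allows relaxation. Promise (U) allows coherent crosstalk with $t\alpha_1$ as large as $n^{(k-1)/2}$. Neither promise says that the noise is weak, and neither involves geometry or sparsity.

Pauli twirling turns $e^{s\cL}$ into a random Pauli error. Let $X_s$ be the fraction of qubits on which this error acts. For a fixed $b\in(0,1)$, a \emph{burst} is the event $X_t>b$. In the next two theorems, constants depend on $k,K,b$, and $p=\Omega_{k,K}(b/\operatorname{polylog}(e/b))$ is the constant of Proposition~\ref{prop:tail}.

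\paragraph{Certification}
One sample, or shot, is one preparation, evolution and measurement.

\begin{theorem}[Constant-sample certification (informal, see Thm.~\ref{thm:cert})]\label{thm:intro-cert}
Assume \textup{(S)} or \textup{(U)}, and $n\ge C\log^{10(k-1)}(3/\delta)$. There is a nonadaptive test that uses $\cO(\log(1/\eta))$ shots with product Pauli eigenstates, times at most $t$, and single-qubit Pauli measurements. With probability at least $1-\eta$,
\begin{itemize}
\item it rejects if $\Pr[X_t>b]>\delta$;
\item it accepts if $\E X_s\le p$ and $\Var X_s\le c\log^{-10(k-1)}(3/\delta)$ for all $s\le t$.
\end{itemize}
Under \textup{(S)} the variance condition is not needed.
\end{theorem}

The variance of $X_s$ is the average covariance between the faults at two sites. So the test accepts when the average error rate is small and the average pair correlation is inverse polylogarithmic. At constant confidence, $\cO(1)$ shots can certify $\delta=\exp(-n^{\Omega(1)})$.

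\paragraph{Typical behaviour controls the tail}
The test rests on the following property of the noise.

\begin{theorem}[Burst bounds (informal, see Thm.~\ref{thm:tail})]\label{thm:intro-tail}
Suppose $\E X_s\le p$ for all $s\le t$, and let $n^{-1/4}\le\Delta\le1/3$.
\begin{itemize}
\item[(a)] Under \textup{(S)}, $\Pr[X_t>b]\le3e^{-\Omega(n)}$.
\item[(b)] Under \textup{(U)}, if each $X_s$ with $s\le t$ lies in some interval of length $\Delta$ with probability at least $1-c$, then $\Pr[X_t>b]\le3\exp(-\Omega(\Delta^{-1/(5k-5)}))$.
\item[(c)] Under \textup{(U)}, if $\E|X_s-\E X_s|\le\Delta$ for all $s\le t$, then $\Pr[X_t>b]\le3\exp(-\widetilde\Omega(\Delta^{-1/(k-1)}))$.
\end{itemize}
\end{theorem}

For a general random variable, the hypotheses of (b) allow a constant burst probability, and those of (c) allow a burst probability of order $\Delta$.

\paragraph{Lower bounds}
\begin{theorem}[Limits of certification (informal, see Props.~\ref{prop:sharp}--\ref{prop:akp})]
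The exponent $1/(k-1)$ in Theorem~\ref{thm:intro-tail}(c) is optimal. Without a bound on $k$, the task of Theorem~\ref{thm:intro-cert} needs total evolution time $\Omega(t/\delta)$. For $k$-local Hamiltonians, distinguishing $\alpha_1=0$ from $t\alpha_1=1$ needs total evolution time $\Omega(tn^{(k-1)/2})$.
\end{theorem}

\paragraph{Consequences}
In a circuit model with instantaneous gates and arbitrary connectivity, a burst bound reduces the noise to local stochastic noise, to which the standard threshold theorem applies (Corollary~\ref{cor:ft}). The test accepts weak many-body noise whose couplings are not summable (Proposition~\ref{prop:examples}). For unital generators, we also replace $\alpha_1$ by $\alpha_2$ in the cost of the derivative estimation of~\cite{MBFR} (Corollary~\ref{cor:learn}).

\paragraph{Scope}
Locality, time independence and the strength bound are promises, and the test does not verify them. An event that strikes many qubits through one nonlocal jump lies outside the model. We assume ideal preparations and measurements, and we do not treat noise that is both nonunital and nonsummable. The acceptance condition is sufficient for rare bursts but not necessary. We have not optimized the constants.

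\subsection{Technical overview}
The proof of Theorem~\ref{thm:intro-cert} has four steps.

\paragraph{Smoothness without summability.}
Under (U), the generator has norm $\operatorname{poly}(w)$ on operators of weight $w$, in Hilbert--Schmidt norm and independently of $n$. This replaces the support-growth lemma of~\cite{MBFR}.

\paragraph{From mean fields to bursts.}
We derive a differential inequality for the probability that $j$ randomly chosen qubits are all faulty. Its driving term is the mean-square field $G(z)$ felt by the qubits in a product state $z$. Unital dynamics keeps the twirled register maximally mixed. Hence only a moment of $G$ under the uniform distribution enters, of order about $\log(1/\delta)$, whereas the argument of~\cite{AKP} uses a worst-case norm.

\paragraph{Reading the mean field from the flip count.}
Let $g_2(z)$ be the second time derivative of the expected flip fraction on input $z$. We bound the moments of $G$ by those of $g_2$ and the dissipation rate. Since $g_2$ has bounded degree, hypercontractivity bounds its moments by its mean and standard deviation $v$.

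\paragraph{Fluctuations cannot hide in rare runs.}
At a short time $s$, we show that both the mean absolute deviation and the standard deviation of the flip fraction are of order $s^2v$, up to smaller terms. If $v$ is large, two runs therefore disagree visibly with constant probability. This is why a constant number of shots suffices.

\subsection{Comparison with related work}

\paragraph{Learning and testing generators}
The algorithms of~\cite{MBFR,Arad,LTW} use logarithmically many samples under degree or sparsity promises. Without them, Chen and Yu~\cite{ChenYu} prove that $\widetilde\Theta(n^2)$ experiments are needed and sufficient for constant entrywise accuracy when $k\ge3$. Bao, Cai and Shang~\cite{BCS} test the Frobenius norm of the dissipator. These works do not address rare fault events. Hypercontractivity was brought to qubit operators in~\cite{MO} and used for Hamiltonian certification in~\cite{BCEOR}. Our use of interpolation follows~\cite{Franca,MBFR}.

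\paragraph{Measuring error weights}
Our experiment is essentially that of Emerson et al.~\cite{Emerson}, who estimate the weight distribution of twirled noise to additive accuracy; see also~\cite{FO}. Harper, Flammia and Wallman~\cite{HFW} fit graphical models to Pauli noise. Xiao et al.~\cite{Xiao} learn local sparse noise from syndrome data and place rare correlated events outside their model. Kalai~\cite{Kalai} argued that substantial pair correlations lead to synchronized errors. Theorem~\ref{thm:intro-tail} goes in the converse direction. We know of no earlier certificate for such tails, under these promises, whose sample count is independent of $n$ and $\delta$.

\paragraph{Thresholds for correlated noise}
The theorems of~\cite{AKP,Preskill} allow a non-Markovian bath and need no randomization, but require small summable couplings. Recent thresholds for coherent errors in specific code families~\cite{Han,TK} likewise assume that the noise is weak. We restrict to twirled Markovian noise, and deduce its weakness from data.

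\paragraph{Operator growth and concentration}
Yin and Lucas~\cite{YL} bound infinite-temperature operator growth for all-to-all two-body couplings of size $n^{-1/2}$. Lemma~\ref{lem:growth} is in the same spirit. Concentration after sufficiently short local Hamiltonian evolution is proved in~\cite{WA}, which is the closest result we know to Theorem~\ref{thm:intro-tail}(a). We pass between operators and functions using Lieb's coherent-state symbols~\cite{Lieb}.

\paragraph{Organization.}
Section~\ref{sec:framework} collects notation and tools. Section~\ref{sec:smooth} proves smoothness in time. Section~\ref{sec:master} bounds bursts by mean fields, and Section~\ref{sec:flip} relates mean fields to flip counts. Section~\ref{sec:cert} proves the main theorems and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ft} gives the application to fault tolerance.

\section{Framework}\label{sec:framework}
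We choose the unit of time so that $t=K$. Then (S) says $\alpha_1\le1$, and both promises give $\alpha_2\le1$. Positive constants $C,c$ depend only on $k,K$ and may change from line to line. Constants $C_b,c_b$ may also depend on $b$. We write $\cH:=-i[H,\bullet]$, $\cD:=\sum_\mu\cD_\mu$ and $\bar\gamma:=n^{-1}\sum_\mu\gamma_\mu\le1$. We will often use
\begin{equation}\label{eq:rates}
\|L_\mu\|_\infty^2\le2^k\gamma_\mu,\qquad
\sum_{\mu,\nu:\,e_\mu\cap e_\nu\ne\emptyset}\gamma_\mu\gamma_\nu\le\sum_i\gamma(i)^2\le kn\bar\gamma .
\end{equation}

Let $\tau:=2^{-n}\Tr$ and $\|O\|_2:=\tau(O^\dagger O)^{1/2}$, and let $\|O\|_\infty$ be the operator norm. The Pauli matrices on qubit $i$ are $\sigma_i^a$ for $a=1,2,3$. An operator has \emph{weight at most $w$} if it is a linear combination of Pauli strings of weight at most $w$. The map $\cE_S(O):=2^{-|S|}I_S\otimes\Tr_SO$ deletes all strings whose support meets $S$. We set $O_T:=\prod_{i\in T}(\mathrm{id}-\cE_i)O$, the part of $O$ whose strings have support containing $T$. Abbreviating $O_i:=O_{\{i\}}$, we have
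\begin{equation}\label{eq:influence}
\sum_i\|O_i\|_2^2\le w\|O\|_2^2\qquad\text{if $O$ has weight at most $w$.}
\end{equation}

\subsection{Faults and flips}
Write $e^{s\cL}=\sum_{\bP,\bQ}\chi_{\bP,\bQ}(s)\,\bP\bullet\bQ$. The twirled channel applies $\bP$ with probability $\chi_{\bP,\bP}(s)$, and $X_s=\wt(\bP)/n$. Let $|\Omega\rangle$ consist of $n$ Bell pairs shared with a reference register, and let $\omega_s:=(e^{s\cL}\otimes\mathrm{id})(|\Omega\rangle\langle\Omega|)$. We write $\langle A\rangle_s:=\Tr(\omega_sA)$. The numbers $\chi_{\bP,\bP}(s)$ form the diagonal of $\omega_s$ in the Bell basis. The fault indicators are therefore distributed as the commuting projectors
\begin{equation}\label{eq:projectors}
F_i:=\frac34I-\frac14\sum_a\sigma_i^a\otimes(\sigma_i^a)^{\mathsf T}
\end{equation}
in the state $\omega_s$. Put $F_S:=\prod_{i\in S}F_i$. Recall that $(A\otimes B^{\mathsf T})|\Omega\rangle=(AB\otimes I)|\Omega\rangle$.

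A \emph{flip experiment at time $s$} draws $z=(z_1,\dots,z_n)$, with the $z_i$ independent and uniform among the six signed coordinate vectors of $\mathbb R^3$. It prepares $\rho_z=|z\rangle\langle z|=\bigotimes_i(I+z_i\cdot\sigma_i)/2$, applies $e^{s\cL}$, and measures every $z_i\cdot\sigma_i$. Its output $Y_s$ is the fraction of outcomes equal to $-1$.

\begin{lemma}\label{lem:flip}
There is a coupling in which $nY_s$, given $X_s$, is binomial with parameters $nX_s$ and $2/3$. In particular, $\E Y_s=\frac23\E X_s$ and $\E(Y_s-\frac23X_s)^2\le1/n$.
\end{lemma}
\begin{proof}
Fix the axes. Randomizing the signs amounts to conjugating the input and the measurement by a uniformly random Pauli string. The flips thus have the same law as under the twirled channel. There, qubit $i$ flips exactly when its error anticommutes with its axis. A nonidentity Pauli matrix does so for two of the three axes.
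\end{proof}

Let $N_z:=\sum_i(I-z_i\cdot\sigma_i)/2$, so that $N_z|z\rangle=0$. The \emph{symbol} of an operator $O$ is the function $\widehat O(z):=\Tr(\rho_zO)$. The conditional mean $\overline Y_s(z):=\E[Y_s\mid z]$ vanishes at $s=0$, and its derivatives there are
\begin{equation}\label{eq:gr}
g_r(z):=\frac1n\Tr\bigl[N_z\cL^r(\rho_z)\bigr]
=-\frac1{2n}\sum_{i,a}z_i^a\,\Tr\bigl[\rho_z(\cL^\dagger)^r(\sigma_i^a)\bigr],\qquad r\ge1.
\end{equation}
Norms of functions refer to the uniform distribution of $z$. We set
\begin{equation*}
v:=\|g_2-\E g_2\|_2 .
\end{equation*}

\subsection{Functions of random product states}
Every function of $z$ has an orthogonal decomposition $f=\sum_Sf^{=S}$. Here $f^{=S}$ depends only on the coordinates in $S$, and its average $\E_if^{=S}$ over $z_i$ vanishes for each $i\in S$. The \emph{degree} of $f$ is the largest $|S|$ that occurs. Put $\sN_\lambda f:=\sum_S\lambda^{|S|}f^{=S}$. For $\lambda\in[0,1]$, this operator averages $f$ after resampling each coordinate with probability $1-\lambda$. Hence
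\begin{equation*}
\sM:=\frac1{k+1}\sum_{j=0}^k\sN_{j/(2k)}
\end{equation*}
preserves positivity and expectations, and contracts every $L^m$ norm.

\begin{lemma}[Low-degree functions]\label{lem:low}\leavevmode
\begin{itemize}
\item[(i)] If $f$ is real of degree at most $d$, then $\|f\|_m\le(6m)^{d/2}\|f\|_2$ for $m\ge2$, and $\|f\|_2\le24^d\|f\|_1$.
\item[(ii)] If each $f_i$ has degree at most $d$ and $\E_if_i=0$, then $\|\sum_if_i\|_2^2\le d\sum_i\|f_i\|_2^2$.
\item[(iii)] If $f$ has degree at most $k$, if $z,z'$ differ in at most $k$ coordinates, and if $\lambda\in\{1,3\}$, then $|\sN_\lambda f(z')|^2\le C\,\sM(|f|^2)(z)$.
\end{itemize}
\end{lemma}
\begin{proof}
The first bound in (i) is hypercontractivity on a product space whose smallest atom is $1/6$ \cite[Ch.~10]{OD}. The second follows from it and $\|f\|_2^3\le\|f\|_1\|f\|_4^2$. In (ii), $f_i^{=S}=0$ unless $i\in S$, so Cauchy--Schwarz applies with at most $d$ terms for each $S$.

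In (iii), $\sN_\lambda f(z')$ is a polynomial in $\lambda$ of degree at most $k$. Interpolation at the points $j/(2k)$ and Jensen's inequality bound its squared modulus by $C\,\sM(|f|^2)(z')$. At these points every single-site transition probability lies in $[1/12,7/12]$. Replacing $z'$ by $z$ therefore costs a factor of at most $7^k$.
\end{proof}

The symbols of Pauli strings are orthogonal, with $\|\widehat{\bP}\|_2^2=3^{-\wt(\bP)}$. Thus $\E\widehat O=\tau(O)$ and
\begin{equation}\label{eq:symbol}
\|\widehat O\|_2\le\|O\|_2\quad\text{for all $O$},\qquad
\|O\|_2\le3^{w/2}\|\widehat O\|_2\quad\text{if $O$ has weight at most $w$}.
\end{equation}
In the other direction, define $\cQ(f):=2^n\,\E[f(z)\rho_z]$. This map is positive and unital, and $\tau(\cQ f)=\E f$. Since $\cQ(\widehat{\bP})=3^{-\wt(\bP)}\bP$, we have $O=\cQ(\sN_3\widehat O)$. Finally, define
\begin{equation*}
\phi_T:=\sN_3\widehat{H_T},\qquad G_u:=\frac1n\sum_{|T|=u}\phi_T^2,\qquad G:=G_1.
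\end{equation*}
We call $G$ the \emph{mean-square field}.

\section{Short-time evolution without summability}\label{sec:smooth}

\begin{lemma}[Operator growth]\label{lem:growth}
Let $O$ have weight at most $w\ge1$.
\begin{itemize}
\item[(i)] If $A$ has weight at most $u$, then $\|AO\|_2\le e^2(2w+1)^u\|A\|_2\|O\|_2$.
\item[(ii)] Every Hamiltonian $H$ of weight at most $k$ satisfies $\|[H,O]\|_2\le Cw^{k+1}\max_i\|H_i\|_2\,\|O\|_2$.
\item[(iii)] Under \textup{(U)}, both $\cL(O)$ and $\cL^\dagger(O)$ have weight at most $w+k-1$ and $2$-norm at most $Cw^{k+1}\|O\|_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Identify the Pauli group modulo phases with the characters of $\{\pm1\}^{2n}$, using two bits per qubit. Let $\widetilde A$ be the function whose Fourier coefficients are the moduli of the Pauli coefficients of $A$. It has degree at most $2u$ and $L^2$ norm $\|A\|_2$. Bonami's inequality states that $\|f\|_m\le(m-1)^{d/2}\|f\|_2$ for $f$ of degree $d$ on the cube and $m\ge2$ \cite[Ch.~9]{OD}. Together with H\"older's inequality, it gives
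\begin{equation}\label{eq:bonami}
\|\widetilde A\widetilde O\|_2\le\|\widetilde A\|_{2w+2}\|\widetilde O\|_{2+2/w}\le(2w+1)^u(1+2/w)^w\|A\|_2\|O\|_2.
\end{equation}
Each Pauli coefficient of $AO$ is dominated by the corresponding Fourier coefficient of $\widetilde A\widetilde O$. This proves (i).

If $\bP$ and $\bQ$ anticommute, some site lies in the supports of $\bP$, $\bQ$ and $\bP\bQ$. The coefficient of $\bR$ in $[H,O]$ is therefore dominated by the corresponding coefficient of $2\sum_{i\in\supp\bR}\widetilde{H_i}\widetilde{O_i}$. By Cauchy--Schwarz,
\begin{equation*}
\|[H,O]\|_2^2\le4(w+k)\sum_i\|\widetilde{H_i}\widetilde{O_i}\|_2^2 .
\end{equation*}
Now \eqref{eq:bonami} and \eqref{eq:influence} give (ii).

For (iii) it remains to treat $\cD$. Since $\sum_\mu\cD_\mu(I)=0$, every string $\bQ$ satisfies
\begin{equation*}
\cD^\dagger(\bQ)=\sum_{\mu:\,e_\mu\cap\supp\bQ\ne\emptyset}\cD_\mu^\dagger(\bQ),\qquad
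\cD(\bQ)=\sum_{\mu:\,e_\mu\cap\supp\bQ\ne\emptyset}\bigl(\cD_\mu(\bQ)-\cD_\mu(I)\bQ\bigr).
\end{equation*}
Each summand has at most $4^k$ Pauli coefficients, of modulus at most $C\gamma_\mu$, on strings that agree with $\bQ$ outside $e_\mu$. Restricted to strings of weight at most $w+k$, the matrix of $\cD$ thus has absolute row and column sums at most $C(w+k)$. Schur's test finishes the proof.
\end{proof}

Consequently, under either promise,
\begin{equation}\label{eq:derivatives}
\bigl\|e^{s\cL^\dagger}(\cL^\dagger)^r(\bQ)\bigr\|_2\le(Cr^{k+1})^r
\qquad(s\ge0,\ r\ge1,\ \wt(\bQ)\le k).
\end{equation}
Under (U), this follows by iterating Lemma~\ref{lem:growth}(iii), because unital channels contract $\|\cdot\|_2$. The bound then holds with $\cL$ in place of $\cL^\dagger$ as well. Under (S), we argue in operator norm as in~\cite[Lem.~4.3]{MBFR}. The operator $(\cL^\dagger)^j(\bQ)$ is a sum of terms on at most $(j+1)k$ sites each. One more application of $\cL^\dagger$ multiplies the sum of their norms by at most $C(j+1)$, and $e^{s\cL^\dagger}$ contracts $\|\cdot\|_\infty$.

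\begin{lemma}[Derivative rules]\label{lem:interp}
For $0<\varepsilon\le1/3$ there are a set $\cT_\varepsilon\subset[0,1]$ of $\cO(\log(1/\varepsilon))$ times and real weights $\kappa_{r,s}$, independent of $\cL$ and $n$, with the following property. Under either promise, for $r=1,2$ and $\wt(\bQ)\le k$,
\begin{equation*}
\sum_{s\in\cT_\varepsilon}|\kappa_{r,s}|\le C\log^C(1/\varepsilon),\qquad
\Bigl\|\sum_{s\in\cT_\varepsilon}\kappa_{r,s}\,e^{s\cL^\dagger}(\bQ)-(\cL^\dagger)^r(\bQ)\Bigr\|_2\le\varepsilon .
\end{equation*}
Moreover, $\|\sum_s\kappa_{r,s}\overline Y_s-g_r\|_2\le2\varepsilon$.
\end{lemma}
\begin{proof}
By \eqref{eq:derivatives}, the Taylor polynomial of degree $d$ approximates $e^{s\cL^\dagger}(\bQ)$ within $2^{-d}$ on $[0,s_*]$, where $s_*=c(d+1)^{-k-1}$. Take the $d+1$ Chebyshev nodes of this interval. Their Lagrange polynomials $\ell_s$ are bounded there by $d+1$. Markov's inequality for polynomials bounds $\kappa_{r,s}:=\ell_s^{(r)}(0)$ in modulus by $(d+1)(2d^2/s_*)^r$. The rule is exact on polynomials of degree $d$, so its error is at most $Cd^C2^{-d}$. Choose $d=\lceil C\log(1/\varepsilon)\rceil$. The last claim follows from \eqref{eq:gr}, \eqref{eq:symbol} and $\sum_s\kappa_{r,s}=0$.
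\end{proof}

This already improves the derivative estimation of~\cite{MBFR} for unital noise. The ratio $\alpha_1^2/\alpha_2^2$ can be of order $n^{k-1}$.

\begin{corollary}[Learning under square-summable strength]\label{cor:learn}
Let $\cL$ in \eqref{eq:model} be unital, with a supplied bound $\alpha_2\le\Lambda$, and let $\varepsilon\le\Lambda/2$. With probability $1-\eta$, all entries $\tau(\bP\cL(\bQ))$ with $\wt(\bP),\wt(\bQ)\le k$ can be estimated within $\varepsilon$ from $\widetilde\cO_k(\Lambda^2\varepsilon^{-2}\log(n/\eta))$ product-Pauli experiments. If $\cD=0$, the same holds for all $h_{\bP}$.
\end{corollary}
\begin{proof}
Rescale to $\Lambda=1$. At a fixed time, process shadows estimate all overlaps $\tau(\bP e^{s\cL}(\bQ))$ of these weights within $\varepsilon'$ from $\cO_k(\varepsilon'^{-2}\log(n/\eta))$ experiments \cite[Sec.~4.2]{MBFR}. Do this at the times $\cT_{\varepsilon/2}$, with $\varepsilon'=c\varepsilon/\log^C(2/\varepsilon)$, and apply Lemma~\ref{lem:interp} with $r=1$. If $\cD=0$, choose a single-qubit Pauli $\bQ$ that anticommutes with $\bP$. Then $\pm2h_{\bP}$ is the coefficient in $\cL(\bQ)$ of the string proportional to $\bP\bQ$.
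\end{proof}

\section{From mean fields to burst probabilities}\label{sec:master}

\begin{proposition}[Burst bound from the mean-square field]\label{prop:master}
There is $c_0=c_0(k,K)\in(0,e^{-2}]$ such that the following holds. Let $0<\theta\le c_0b$, let $q\ge1$ be an integer, and put $m:=q\log(1/\theta)+K\|\cL(I)\|_\infty$. Suppose that
\begin{equation*}
\bar\gamma\le\theta\qquad\text{and}\qquad\|G\|_m\le\theta/e .
\end{equation*}
Suppose also that \textup{(S)} holds with $q\le\theta^kn$, or that \textup{(U)} holds with $m^{k+2}\le\theta^{2k}n$. Then $\Pr[X_t>b]\le e^{-q}$.
\end{proposition}
\begin{proof}
In both cases $m\ge2q$ and $q\le\theta^kn\le bn/2$. Let $\pi_j(s)$ be the average of $\langle F_S\rangle_s$ over all sets of size $j$, and set $\pi_j:=1$ for $j\le0$. This sequence is nonincreasing in $j$. We claim that, for $1\le j\le q$ and $s\le t$,
\begin{equation}\label{eq:ode}
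\dot\pi_j\le Cj\bigl(\pi_j+\theta\pi_{j-1}+\theta^k\pi_{j-k}+\theta^q\bigr).
\end{equation}

\emph{A fixed set.} Inclusion--exclusion gives $H=\sum_{T\subseteq S}\cE_{S\setminus T}(H_T)$. The term $T=\emptyset$ commutes with $F_S$, and the terms with $|T|>k$ vanish. For the other terms, write $S':=S\setminus T$ and $B:=\cE_{S'}(H_T)$. The operator $B$ commutes with $F_{S'}$, so $F_SB=F_SBF_{S'}$. Cauchy--Schwarz yields
\begin{equation}\label{eq:current}
|\langle i[B,F_S]\rangle_s|\le2\langle F_S\rangle_s^{1/2}\langle F_{S'}B^2\rangle_s^{1/2}.
\end{equation}
A jump with $e_\mu\cap S=\emptyset$ does not contribute to $\cL^\dagger(F_S)$. If $e_\mu\cap S=T\ne\emptyset$, then
\begin{equation}\label{eq:jump}
\cD_\mu^\dagger(F_S)=\cD_\mu^\dagger(F_T)F_{S'}\preceq C\gamma_\mu F_{S'}.
\end{equation}

\emph{Averaging.} Fix $u=|T|\le\min\{j,k\}$. Averaging over $S$ and summing over $T\subseteq S$ equals $\binom ju\le jq^{u-1}$ times the average over uniformly random disjoint sets $S',T$ of sizes $j-u$ and $u$. Given $S'$, each $T$ has probability at most $Cn^{-u}$. The terms \eqref{eq:jump} therefore contribute at most $Cj(q/n)^{u-1}\bar\gamma\,\pi_{j-u}$. This is at most $Cj\theta\pi_{j-1}$ for $u=1$, and at most $Cj\theta^k\pi_{j-k}$ for $u\ge2$.

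Next we treat \eqref{eq:current}. The map $\cE_{S'}\cQ$ is positive and unital, so Kadison's inequality gives $B^2\preceq\cE_{S'}\cQ(\phi_T^2)$. Everything in the range of this map commutes with $F_{S'}$. Given $S'$, the average of $\langle F_{S'}B^2\rangle_s$ over $T$ is thus at most
\begin{equation*}
Cn^{1-u}\bigl\langle F_{S'}\,\cE_{S'}\cQ(G_u)\bigr\rangle_s .
\end{equation*}
The system marginal of $\omega_s$ is $2^{-n}e^{s\cL}(I)$. Positivity gives $\frac d{ds}e^{s\cL}(I)\preceq\|\cL(I)\|_\infty e^{s\cL}(I)$, and hence $e^{s\cL}(I)\preceq e^{K\|\cL(I)\|_\infty}I$. For a positive number $a_u\ge e\|G_u\|_m$, use $G_u\le a_u+a_u(G_u/a_u)^m$ and drop $F_{S'}$ from the second term:
\begin{equation*}
\bigl\langle F_{S'}\,\cE_{S'}\cQ(G_u)\bigr\rangle_s
\le a_u\langle F_{S'}\rangle_s+a_ue^{K\|\cL(I)\|_\infty}e^{-m}
=a_u\bigl(\langle F_{S'}\rangle_s+\theta^q\bigr).
\end{equation*}
By Cauchy--Schwarz over $(S',T)$, the Hamiltonian terms of size $u$ contribute at most
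\begin{equation}\label{eq:contribution}
Cj\,(q/\sqrt n)^{u-1}\sqrt{a_u\,\pi_j\,(\pi_{j-u}+\theta^q)} .
\end{equation}
For $u=1$, take $a_1=\theta$. Then \eqref{eq:contribution} is at most $Cj(\pi_j+\theta\pi_{j-1}+\theta^q)$.

Let $u\ge2$ and assume (U). By Lemma~\ref{lem:low}(i),
\begin{equation*}
\|G_u\|_m\le\frac1n\sum_{|T|=u}\|\phi_T\|_{2m}^2\le\frac{Cm^k}n\sum_{|T|=u}\|H_T\|_2^2\le Cm^k .
\end{equation*}
So we may take $a_u=Cm^k$. Since $qm^{k/2}/\sqrt n\le\theta^k$, the expression \eqref{eq:contribution} is at most $Cj\theta^k(\pi_{j-k}+\theta^q)$.

Let $u\ge2$ and assume (S). Here we bound \eqref{eq:current} by $2\|H_T\|_\infty\langle F_{S'}\rangle_s$ instead. As $\sum_{|T|=u}\|H_T\|_\infty\le Cn$, the contribution is at most $Cj(q/n)^{u-1}\pi_{j-u}\le Cj\theta^k\pi_{j-k}$. This proves \eqref{eq:ode}.

\emph{Integration.} With $C$ as in \eqref{eq:ode}, we show by induction that $\pi_j(s)\le\theta^je^{4Cjs}$ for $0\le j\le q$. The case $j=0$ is trivial. For $j\ge1$, each of the last three terms in the bracket of \eqref{eq:ode} is at most $\theta^je^{4Cjs}$. When $j<k$ this uses $\theta^k\le\theta^j$. Since $\pi_j(0)=0$, Gr\"onwall's inequality gives
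\begin{equation*}
\pi_j(s)\le3Cj\theta^j\int_0^se^{Cj(s-s')}e^{4Cjs'}\,ds'\le\theta^je^{4Cjs}.
\end{equation*}
Finally, $\pi_q(t)=\E\binom{nX_t}q/\binom nq\ge(b/2)^q\Pr[X_t>b]$, because $q\le bn/2$. Hence $\Pr[X_t>b]\le(2c_0e^{4CK})^q\le e^{-q}$ for small enough $c_0$.
\end{proof}

\section{Reading mean fields from flip counts}\label{sec:flip}

\subsection{The second derivative controls the mean-square field}

\begin{lemma}\label{lem:curvature}
Under either promise, $\bar\gamma\le\frac32\E g_1$ and $\Var g_1\le C/n$. Moreover, for all $m\ge1$,
\begin{equation*}
\|G\|_m\le C(\|g_2\|_m+\bar\gamma),\qquad\E G\le C(|\E g_2|+\bar\gamma).
\end{equation*}
\end{lemma}
\begin{proof}
Write $L_\mu=\sum_{\bP\ne I}\ell_{\mu,\bP}\bP$. Lemma~\ref{lem:flip} gives
\begin{equation*}
\frac32\E g_1=\frac d{ds}\Big|_{s=0}\E X_s=\frac1n\sum_{\mu,\bP}\wt(\bP)|\ell_{\mu,\bP}|^2\ge\bar\gamma .
\end{equation*}
Let $N_{z,e}$ be the part of $N_z$ on the sites in $e$. Then
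\begin{equation}\label{eq:DN}
\cD^\dagger(N_z)=\sum_\mu\cD_\mu^\dagger(N_{z,e_\mu}),
\end{equation}
where term $\mu$ acts on $e_\mu$ and has norm at most $C\gamma_\mu$. The Hamiltonian does not contribute to $g_1$, since $N_z|z\rangle=0$. So $ng_1$ is a sum of functions of $z_{e_\mu}$ bounded by $C\gamma_\mu$, and \eqref{eq:rates} gives $\Var g_1\le C/n$.

We now expand $ng_2=\Tr[N_z(\cH+\cD)^2(\rho_z)]$ into four terms.

\emph{The term $\cH^2$.} It equals $2nW(z)$, where $W(z):=n^{-1}\langle z|HN_zH|z\rangle\ge0$. Write $\widehat{H_i}(z)=\beta_i(z)\cdot z_i$, where $\beta_i(z)\in\mathbb R^3$ does not depend on $z_i$, and put $f_i:=\beta_i\times z_i$. The states obtained from $|z\rangle$ by reversing one $z_i$ are orthonormal eigenvectors of $N_z$ with eigenvalue one. The overlap of the $i$th with $H|z\rangle$ has modulus $|f_i(z)|$. Therefore
\begin{equation*}
\frac1n\sum_iw_i\le\sM W,\qquad\text{where }w_i:=\sM(|f_i|^2).
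\end{equation*}
Summing $|f_i|^2$ over the three positive choices of $z_i$ gives $2|\beta_i|^2$. Lemma~\ref{lem:low}(iii), applied to the components of $f_i$, thus shows that
\begin{equation}\label{eq:envelope}
\widehat{H_i}(z')^2\le Cw_i(z)\quad\text{whenever $z'=z$ outside a set $e\ni i$ with $|e|\le k$.}
\end{equation}
A second application, with $\lambda=3$, gives $\phi_{\{i\}}^2\le C\sM(\widehat{H_i}{}^2)\le C\sM w_i$. Hence
\begin{equation}\label{eq:GW}
G\le C\,\sM^2W .
\end{equation}

\emph{The term $\cD\cH$.} Its modulus is $|\langle z|[\cD^\dagger(N_z),H]|z\rangle|$. By the uncertainty relation, this is at most twice the product of the standard deviations of the two operators in the state $|z\rangle$. The variance of $\cD^\dagger(N_z)$ is at most $Cn\bar\gamma$, by \eqref{eq:DN} and \eqref{eq:rates}. The variance of $H$ is at most $nW$, because $I-\rho_z\preceq N_z$. The term is thus at most $Cn\sqrt{\bar\gamma W}$ in modulus.

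\emph{The term $\cH\cD$.} Fix $\mu$ and write $e=e_\mu$. Then $\cD_\mu(\rho_z)=\Theta\otimes\rho_{z,\bar e}$, where $\rho_{z,\bar e}$ is the input state outside $e$ and $\Theta$ has trace norm at most $C\gamma_\mu$. The terms of $N_z$ outside $e$ annihilate this operator from both sides. So $\mu$ contributes
\begin{equation*}
-i\Tr\bigl([N_{z,e},H^e]\,\Theta\bigr),\qquad H^e:=\Tr_{\bar e}\bigl[H(I_e\otimes\rho_{z,\bar e})\bigr].
\end{equation*}
The symbol of $(H^e)_i$ is $\widehat{H_i}$ with the coordinates outside $e$ frozen. By \eqref{eq:symbol} and \eqref{eq:envelope}, the traceless part of $H^e$ has norm at most $C\sum_{i\in e}\sqrt{w_i}$. Summing over $\mu$ and using \eqref{eq:rates} bounds the term by $C\sum_i\gamma(i)\sqrt{w_i}\le Cn\sqrt{\bar\gamma\,\sM W}$.

\emph{The term $\cD^2$.} By \eqref{eq:DN} and \eqref{eq:rates}, its modulus is at most $Cn\bar\gamma$.

Combining the four terms with the arithmetic--geometric mean inequality gives
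\begin{equation*}
2W\le g_2+\tfrac12(W+\sM W)+C\bar\gamma .
\end{equation*}
Thus $\|W\|_m\le\|g_2\|_m+C\bar\gamma$ and $\E W\le\E g_2+C\bar\gamma$. Now apply \eqref{eq:GW}.
\end{proof}

\begin{proposition}[Burst bound from flip statistics]\label{prop:tail}
There is $p=cb/\log^C(e/b)\le1/3$ such that, if $\E Y_s\le2p$ for all $s\in\cT_p$, then
\begin{equation*}
\Pr[X_t>b]\le
\begin{cases}
3\exp(-c_bn)&\text{under \textup{(S)}},\\
3\exp\bigl(-c_b\min\{v^{-1/(k-1)},\,n^{1/(2k)}\}\bigr)&\text{under \textup{(U)}}.
\end{cases}
\end{equation*}
\end{proposition}
\begin{proof}
Let $\theta:=c_1b$, where $c_1\le c_0$ is a small constant. Lemmas~\ref{lem:interp} and~\ref{lem:curvature} give $\bar\gamma+|\E g_2|\le Cp\log^C(1/p)$. For any small constant $c_2$, we can therefore choose $p$ of the stated form with
\begin{equation*}
\bar\gamma+|\E g_2|\le c_2\theta .
\end{equation*}
We apply Proposition~\ref{prop:master} with an integer $q=\lfloor y\rfloor$, for a number $y$ chosen below. It yields the bound $e^{-q}\le3e^{-y}$, which also holds trivially if $q=0$.

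Assume (S). We use the following inequality \cite[Thm.~2]{BBLM}. Let $G^{(j)}$ be obtained from $G$ by resampling $z_j$, and let $V^+:=\sum_j\E[(G-G^{(j)})_+^2\mid z]$. Then $\|(G-\E G)_+\|_m\le(3m\|V^+\|_{m/2})^{1/2}$ for $m\ge2$. Resampling $z_j$ changes $\phi_{\{i\}}$ by at most
\begin{equation*}
J_{ij}:=2\cdot3^k\sum_{\bP:\,i,j\in\supp\bP}|h_{\bP}| .
\end{equation*}
The symmetric matrix $J$ has row sums, and hence norm, at most $C$. By convexity, $G-G^{(j)}\le\frac2n\sum_i|\phi_{\{i\}}|J_{ij}$. So $V^+\le CG/n$, and it follows that $\|G\|_m\le2\E G+Cm/n$. Take $y=\theta^kn$. Since $\|\cL(I)\|_\infty\le Cn\bar\gamma$, Lemma~\ref{lem:curvature} gives
\begin{equation*}
\|G\|_m\le C\bigl(c_2\theta+\theta^k\log(1/\theta)\bigr)\le\theta/e
\end{equation*}
for small $c_1,c_2$, as required.

Assume (U). By \eqref{eq:gr} and \eqref{eq:derivatives}, $g_2=n^{-1}\sum_ig_{2,i}$ with $\|g_{2,i}\|_2\le C$. Each $g_{2,i}$ is a sum of functions of at most $2k-1$ coordinates, one of which is $z_i$. Its components of degree exactly $2k-1$ are therefore annihilated by $\E_i$. By Lemma~\ref{lem:low}(ii), the part of $g_2$ of that degree has $L^2$ norm at most $C/\sqrt n$. The rest of $g_2-\E g_2$ has degree at most $2k-2$ and $L^2$ norm at most $v$. Lemmas~\ref{lem:low}(i) and~\ref{lem:curvature} give
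\begin{equation*}
\|G\|_m\le C\bigl(c_2\theta+m^{k-1}v+m^{k-1/2}n^{-1/2}\bigr),\qquad m=q\log(1/\theta).
\end{equation*}
Take $y=c_b\min\{v^{-1/(k-1)},n^{1/(2k)}\}$ with $c_b$ small. Then $\|G\|_m\le\theta/e$ and $m^{k+2}\le m^{2k}\le\theta^{2k}n$, as required.
\end{proof}

\subsection{Fluctuations are visible in typical runs}
It remains to test whether $v$ is small. The flip fraction fluctuates because of the input $z$, the measurement, and the jumps. The next lemma shows that $v$ controls all three sources at short times.

\begin{lemma}[Short-time variance]\label{lem:variance}
Under \textup{(U)}, $\Var X_s\le C(s^4v^2+s^5+1/n)$ for $0\le s\le1$.
\end{lemma}
\begin{proof}
Index the $3n$ single-qubit Paulis by $x=(i,a)$, and write $\sigma^x:=\sigma_i^a$. For a family $O=(O^x)$ of system operators, put
\begin{equation*}
\sA(O):=\frac1{4n}\sum_xO^x\otimes(\sigma^x)^{\mathsf T},\qquad A(u):=\sA\bigl(e^{u\cL^\dagger}\sigma\bigr).
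\end{equation*}
By \eqref{eq:projectors}, $\frac34-X_s$ is distributed as $A(0)$ in the state $\omega_s$. Define
\begin{equation*}
\Gamma(A,B):=\cL^\dagger(A^\dagger B)-\cL^\dagger(A)^\dagger B-A^\dagger\cL^\dagger(B)=\sum_\mu[L_\mu,A]^\dagger[L_\mu,B],
\end{equation*}
and the seminorms $|A|_r:=\langle\Gamma(A,A)\rangle_r^{1/2}$. The derivative of $\langle A(u)^2\rangle_{s-u}$ in $u$ is $-|A(u)|_{s-u}^2$, while $\langle A(u)\rangle_{s-u}$ is constant. Hence
\begin{equation}\label{eq:split}
\Var X_s=\bigl(\langle A(s)^2\rangle_0-\langle A(s)\rangle_0^2\bigr)+\int_0^s|A(u)|_{s-u}^2\,du .
\end{equation}

\emph{The first term.} It equals $\|\Phi(s)-\tau(\Phi(s))I\|_2^2$, where $\Phi(s):=\frac1{4n}\sum_xe^{s\cL^\dagger}(\sigma^x)\sigma^x$. By \eqref{eq:derivatives},
\begin{equation*}
\Phi(s)=\tfrac34I+s\Phi^{(1)}+\tfrac12s^2\Phi^{(2)}+\cO(s^3)\quad\text{in }\|\cdot\|_2,
\end{equation*}
and the derivatives $\Phi^{(1)},\Phi^{(2)}$ have bounded weight. For every operator $O$, expanding at site $i$ shows that $\E_i[\widehat{O\sigma_i^a}-3z_i^a\widehat O]=0$. Take $O=(\cL^\dagger)^r(\sigma_i^a)$ with $r=1,2$. Then \eqref{eq:gr} and Lemma~\ref{lem:low}(ii) give $\|\widehat{\Phi^{(r)}}+\frac32g_r\|_2\le C/\sqrt n$. By \eqref{eq:symbol} and $\Var g_1\le C/n$, the first term of \eqref{eq:split} is at most $C(s^4v^2+s^6+1/n)$.

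\emph{The integral.} Let $V^x:=i[H,\sigma^x]$ and write
\begin{equation*}
e^{u\cL^\dagger}(\sigma^x)=\bigl(\sigma^x+u\cD^\dagger\sigma^x\bigr)+uV^x+R^x,\qquad
R^x=\int_0^u(u-u')\,e^{u'\cL^\dagger}(\cL^\dagger)^2(\sigma^x)\,du' .
\end{equation*}
The operator $\sA(\sigma+u\cD^\dagger\sigma)$ is a sum of local terms, and those touching any one qubit have total norm at most $C/n$. Its commutator with $L_\mu$ thus has norm at most $C\sqrt{\gamma_\mu}/n$, so its squared seminorm is at most $C/n$.

By unitality, the system marginal of $\omega_r$ is maximally mixed and $\tau\circ\cL^\dagger=0$. With \eqref{eq:derivatives}, this gives
\begin{equation*}
|R^x\otimes(\sigma^x)^{\mathsf T}|_r^2=\tau\bigl(\Gamma(R^x,R^x)\bigr)\le2\|R^x\|_2\|\cL^\dagger R^x\|_2\le Cu^4 .
\end{equation*}
So $|\sA(R)|_r^2\le Cu^4$. We prove below that
\begin{equation}\label{eq:V}
|\sA(V)|_r^2\le C(r^2+n^{-1/2})\qquad(0\le r\le1).
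\end{equation}
The integrand in \eqref{eq:split} is then at most $C(1/n+s^4+s^2n^{-1/2})\le C(s^4+1/n)$, which proves the lemma.

\emph{Proof of \eqref{eq:V}.} We have
\begin{equation}\label{eq:Vsum}
|\sA(V)|_r^2=\frac1{16n^2}\sum_{x,x'}\tau\Bigl(\Gamma(V^x,V^{x'})\,e^{r\cL}(\sigma^{x'}\sigma^x)\Bigr).
\end{equation}
For any $O$, $\|[L_\mu,O]\|_2^2\le C\gamma_\mu\sum_{l\in e_\mu}\|O_l\|_2^2$. If $O,O'$ have bounded weight, \eqref{eq:influence} and Lemma~\ref{lem:growth}(i) therefore give
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\sum_\mu\|[L_\mu,O]\|_2^2\le C\|O\|_2^2,\\
\|\Gamma(O,O')\|_2\le C\sum_\mu\|[L_\mu,O]\|_2\|[L_\mu,O']\|_2\le C\|O\|_2\|O'\|_2 .
\end{gathered}
\end{equation}
The same bounds hold when $\mu$ is restricted to a subset. Since $\cL(I)=0$,
\begin{equation*}
\cL(AB)=\cL(A)B+A\cL(B)+\sum_\mu[L_\mu,A][B,L_\mu^\dagger].
\end{equation*}
For $A=\sigma^{x'}$ and $B=\sigma^x$, only jumps containing both sites enter the last sum. Its norm is $\cO(1/n)$ on average over $x,x'$. Up to an error $\cO(r^2+1/n)$, we may thus replace $e^{r\cL}(\sigma^{x'}\sigma^x)$ in \eqref{eq:Vsum} by
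\begin{equation}\label{eq:two}
\sigma^{x'}O^x+r\cL(\sigma^{x'})\sigma^x,\qquad O^x:=\sigma^x+r\cL(\sigma^x).
\end{equation}

Consider the first summand. Fix $x$, and let $j$ be the site of $x'$. Delete from $\Gamma$ the jumps with $j\in e_\mu$, and then replace $V^x$ and $O^x$ by $\cE_j(V^x)$ and $\cE_j(O^x)$. By \eqref{eq:Gamma}, the trace changes by at most
\begin{equation*}
C\Bigl[\Bigl(\sum_{\mu:\,j\in e_\mu}\|[L_\mu,V^x]\|_2^2\Bigr)^{1/2}+\|(V^x)_j\|_2+\|(O^x)_j\|_2\Bigr].
\end{equation*}
The squares of these three quantities sum over $j$ to $\cO(1)$. The average change is therefore $\cO(n^{-1/2})$. After the change, conjugation by $\sigma^{x'}$ fixes every factor inside the trace except $V^{x'}$, which it negates. So the new trace is zero. The second summand of \eqref{eq:two} is handled in the same way, fixing $x'$ and averaging over $x$. This proves \eqref{eq:V}.
\end{proof}

\begin{lemma}[Two-run comparison]\label{lem:two}
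There is $c_*=c_*(k,K)\in(0,1)$ with the following property. Assume \textup{(U)}, $0<s\le1$ and $n\ge s^{-5}$, and let $Y_s'$ be an independent copy of $Y_s$. If $\Pr[|Y_s-Y_s'|>\Delta]\le c_*$, then $v\le C(\Delta/s^2+\sqrt s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:derivatives}, $\overline Y_s=sg_1+\frac12s^2g_2+\cO(s^3)$ in $L^2$. Lemma~\ref{lem:low}(i) gives $v\le C\|g_2-\E g_2\|_1$, and $\Var g_1\le C/n\le Cs^5$. Jensen's inequality then yields
\begin{equation*}
cs^2v-Cs^3\le\|\overline Y_s-\E\overline Y_s\|_1\le\E|Y_s-Y_s'|\le\Delta+\sqrt{2c_*\Var Y_s}.
\end{equation*}
Lemmas~\ref{lem:flip} and~\ref{lem:variance} give $\Var Y_s\le C(s^4v^2+s^5)$. For small $c_*$, the term containing $v$ on the right is absorbed by the left side.
\end{proof}

\section{Certification guarantees}\label{sec:cert}
Let $p$ be as in Proposition~\ref{prop:tail} and $c_*$ as in Lemma~\ref{lem:two}. For $\delta,\eta\in(0,1/2)$, put
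\begin{equation*}
s_0:=c_b'\log^{-2(k-1)}(3/\delta),\qquad\Delta_0:=C_*s_0^{5/2},\qquad M:=\lceil C_b\log(1/\eta)\rceil .
\end{equation*}
We first choose $C_*=C_*(k,K)$ large, then $c_b'\le1$ small, and then $C_b$ large, as the proof below requires.

\begin{algorithm}[ht]
\caption{Certifying that bursts are rare}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $k,K,b,\delta,\eta$, and the promise (S) or (U). Times are in units of $t/K$.
\ENSURE Accept or reject.
\FOR{each $s\in\cT_p$}
\STATE Run $M$ flip experiments at time $s$. Reject if their average output exceeds $p$.
\ENDFOR
\IF{the promise is (U)}
\STATE Run $M$ independent pairs of flip experiments at time $s_0$.
\STATE Reject if more than $c_*M/2$ pairs have outputs that differ by more than $\Delta_0$.
\ENDIF
\STATE Accept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Constant-sample certification]\label{thm:cert}
Let $\cL$ be as in \eqref{eq:model}, assume \textup{(S)} or \textup{(U)}, and let $n\ge s_0^{-5}$. Algorithm~\ref{alg} uses $\cO_{k,K,b}(\log(1/\eta))$ flip experiments, each of duration at most $t$.
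\begin{itemize}
\item[(i)] If $\Pr[X_t>b]>\delta$, it rejects with probability at least $1-\eta$.
\item[(ii)] Suppose $\E X_s\le p$ for all $s\le t$. Under \textup{(U)}, suppose also that $\Var X_{s_0}\le s_0^5$ or that $v\le\sqrt{s_0}$. Then it accepts with probability at least $1-\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
The number of experiments is at most $(|\cT_p|+2)M$. By Hoeffding's inequality, with probability at least $1-\eta$, each average is within $p/3$ of its expectation, and the fraction of differing pairs is within $c_*/4$ of its expectation. We work on this event.

Suppose the algorithm accepts. Then $\E Y_s\le2p$ on $\cT_p$. Under (U), also $\Pr[|Y_{s_0}-Y_{s_0}'|>\Delta_0]\le c_*$, so Lemma~\ref{lem:two} gives $v\le C\sqrt{s_0}$. Since $n\ge n^{1/(2k)}\ge s_0^{-1/(2k-2)}$, Proposition~\ref{prop:tail} gives, under either promise,
\begin{equation*}
\Pr[X_t>b]\le3\exp\bigl(-c_b\,s_0^{-1/(2k-2)}\bigr).
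\end{equation*}
This is at most $\delta$ for small $c_b'$, which proves (i).

In (ii), $\E Y_s\le2p/3$, so the first stage does not reject. Under (U), either hypothesis gives $\Var Y_{s_0}\le Cs_0^5$, by Lemmas~\ref{lem:flip} and~\ref{lem:variance}. For large $C_*$, Chebyshev's inequality gives $\Pr[|Y_{s_0}-Y_{s_0}'|>\Delta_0]\le c_*/4$. So the second stage does not reject either.
\end{proof}

\begin{theorem}[Typical behaviour controls the tail]\label{thm:tail}
Let $\cL$ be as in \eqref{eq:model}. Suppose $\E X_s\le p$ for all $s\le t$.
\begin{itemize}
\item[(a)] Under \textup{(S)}, $\Pr[X_t>b]\le3e^{-c_bn}$.
\item[(b)] Assume \textup{(U)} and $n^{-1/4}\le\Delta\le1/3$. If for each $s\le t$ some interval of length $\Delta$ contains $X_s$ with probability at least $1-c_*/4$, then
\begin{equation*}
\Pr[X_t>b]\le3\exp\bigl(-c_b\Delta^{-1/(5k-5)}\bigr).
\end{equation*}
\item[(c)] Assume \textup{(U)} and $n^{-1/4}\le\Delta\le1/3$. If $\E|X_s-\E X_s|\le\Delta$ for all $s\le t$, then
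\begin{equation*}
\Pr[X_t>b]\le3\exp\Bigl(-c_b\bigl(\Delta\log^C(1/\Delta)\bigr)^{-1/(k-1)}\Bigr).
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Proposition~\ref{prop:tail}. In (b) and (c), $n^{1/(2k)}\ge\Delta^{-1/(k-1)}$, so it suffices to bound $v$.

For (b), take $s=\Delta^{2/5}$, so that $n\ge s^{-5}$. By Lemma~\ref{lem:flip}, $|Y_s-\frac23X_s|\le C\Delta$ except with probability $c_*/4$. Hence $\Pr[|Y_s-Y_s'|>C\Delta]\le c_*$, and Lemma~\ref{lem:two} gives $v\le C\Delta^{1/5}$.

For (c), Jensen's inequality and Lemma~\ref{lem:flip} give $\|\overline Y_s-\E\overline Y_s\|_1\le\E|Y_s-\E Y_s|\le2\Delta$. Lemma~\ref{lem:interp} with $\varepsilon=\Delta$ and Lemma~\ref{lem:low}(i) then give $v\le C\|g_2-\E g_2\|_1\le C\Delta\log^C(1/\Delta)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
The first example shows that Theorem~\ref{thm:tail}(c) is sharp up to its logarithm. It also shows that a small mean error rate does not suffice under (U), since its burst probability does not tend to zero with $n$.

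\begin{proposition}[Optimality of the exponent]\label{prop:sharp}
For every sufficiently small $\Delta>0$ and every sufficiently large even $n$, some Hamiltonian generator satisfying \textup{(U)} has
\begin{equation*}
\E|X_s-\E X_s|\le2\,\E X_s\le\Delta\quad(s\le t),\qquad
\Pr[X_t>1/4]\ge\exp\bigl(-C\Delta^{-1/(k-1)}\bigr).
\end{equation*}
\end{proposition}
\begin{proof}
Split the qubits into halves $A$ and $B$. For $\lambda=c\sqrt\Delta$, put
\begin{equation*}
Z:=|B|^{-1/2}\sum_{j\in B}\sigma_j^3,\qquad H:=\frac\lambda t\,Z^{k-1}\sum_{i\in A}\sigma_i^1 .
\end{equation*}
We have $\|Z^{k-1}\|_2\le C$. Symmetry and \eqref{eq:influence} give $\|(Z^{k-1})_j\|_2\le C/\sqrt n$ for $j\in B$. So $\|H_i\|_2\le C\lambda/t$ at every site. For unitary evolution and a Pauli matrix $\sigma$ on site $i$,
\begin{equation*}
1-\tau\bigl(\sigma\,e^{s\cL^\dagger}(\sigma)\bigr)=\tfrac12\|e^{s\cL^\dagger}(\sigma)-\sigma\|_2^2\le2s^2\|H_i\|_2^2 .
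\end{equation*}
By \eqref{eq:projectors}, $\E X_s\le C\lambda^2\le\Delta/2$.

The faults in $A$ are those of the reduced channel with $B$ maximally mixed. That channel draws a value of $Z$ from uniform signs and then rotates each qubit of $A$. Given $Z$, these qubits fail independently with probability $\sin^2(\lambda Z^{k-1})$. This exceeds $0.7$ when $1\le\lambda Z^{k-1}\le2$, and then $X_t>1/4$ with probability tending to one. By the central limit theorem, for large $n$ the condition on $Z$ has probability at least $\exp(-C\lambda^{-2/(k-1)})$.
\end{proof}

The next two bounds allow adaptivity, ancillas and arbitrary control. The cost $T_{\rm tot}$ is the worst-case total evolution time, and tests must succeed with probability at least $2/3$.

\begin{proposition}[Locality is necessary]\label{prop:nonlocal}
Let $\delta\le1/4$, and allow jumps of arbitrary support. A test that accepts $\cL=0$, and rejects every unital $\cL$ with $t\alpha_1\le1$ and $\Pr[X_t>b]>\delta$, has $T_{\rm tot}=\Omega(t/\delta)$.
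\end{proposition}
\begin{proof}
Take the single jump $\sqrt{2\delta/t}\,(\sigma^1)^{\otimes n}$. Then $\Pr[X_t=1]=(1-e^{-4\delta})/2>\delta$. This evolution applies $(\sigma^1)^{\otimes n}$ at the times of a Poisson process of rate $2\delta/t$. With probability at least $1-2\delta T_{\rm tot}/t$, no jump occurs during the test, and it runs exactly as for $\cL=0$.
\end{proof}

\begin{proposition}[The weighted strength is hard to check]\label{prop:akp}
A test that accepts $H=0$, and rejects every $k$-local Hamiltonian with $t\alpha_1=1$, has $T_{\rm tot}\ge\frac t3\binom{n-1}{k-1}^{1/2}$.
\end{proposition}
\begin{proof}
This is the standard hybrid argument. Let $D:=\binom{n-1}{k-1}$ and $H_\xi:=(tD)^{-1}\sum_S\xi_S\prod_{j\in S}\sigma_j^3$. The sum runs over the $k$-sets containing qubit $1$, and the $\xi_S$ are independent uniform signs. Then $t\alpha_1=1$, and $\E_\xi\|H_\xi\psi\|^2=1/(t^2D)$ for every unit vector $\psi$. Purify the test, and let $\psi_0(u)$ be its state under $H=0$ after total evolution time $u$. By Duhamel's formula, the final states under $H_\xi$ and under $0$ differ by at most $\int_0^{T_{\rm tot}}\|H_\xi\psi_0(u)\|\,du$. The expectation of this bound is at most $T_{\rm tot}/(t\sqrt D)$. A successful test needs a difference of at least $1/3$ for every $\xi$.
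\end{proof}

\section{Application: certifying fault tolerance}\label{sec:ft}
Circuit noise is \emph{local stochastic with rate $\varepsilon$} if any $j$ given locations are all faulty with probability at most $\varepsilon^j$. The threshold theorem provides a constant $\varepsilon_{\rm th}>0$ such that, at any fixed rate below $\varepsilon_{\rm th}$, every circuit can be simulated to any desired accuracy with polylogarithmic overhead~\cite{ABO,AGP}.

We use the following device model. Gates, including preparations and measurements, take no time and may act on any three or fewer qubits. Each gate independently suffers a Pauli error with probability at most $p_g$. For a single-qubit Pauli gate, the law of this error does not depend on which Pauli is applied. After each layer of the intended circuit, the register evolves under $e^{t\cL}$. We may insert further gates around this idle period. We use Pauli twirling~\cite{WE} and a random permutation, as in~\cite{Emerson}.

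\begin{corollary}[Reduction to local stochastic noise]\label{cor:ft}
In this model, suppose $\Pr[X_t>b]\le\delta$. Every depth-$T$ circuit on the $n$ qubits can be run, with six extra layers per step, so that its output is within total variation distance $T\delta$ of its output under local stochastic noise of rate $p_g+3b+18\sqrt{p_g}$.
\end{corollary}
\begin{proof}
Before each idle period, apply a fresh uniformly random permutation of the qubits and a fresh uniformly random Pauli string. Undo both afterwards. A permutation is a product of two involutions, so it takes two layers of swaps. All errors in the added gates are Pauli errors and can be moved outside the twirl.

The idle period now acts as a Pauli error of weight $nX_t$. Given its weight, its support is uniformly distributed, and different periods are independent. Delete this error whenever $X_t>b$. Doing so changes the output law by at most $T\delta$. The remaining errors hit any $j$ given pairs of a qubit and a period with probability at most $b^j$.

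Charge every error to the preceding location on the affected qubit. A faulty location is then explained by its own gate, by an idle error on one of at most three qubits, or by one of at most $18$ added gates. An added gate explains at most two locations. Given the permutations and the idle errors, gate faults remain independent. A union bound over the explanations gives the stated rate.
\end{proof}

Choose constants $b,p_g$ that put this rate below $\varepsilon_{\rm th}$, and take $\delta\ll1/T$. Under the hypotheses of Theorem~\ref{thm:cert}, a constant number of shots then certifies that the device can run any depth-$T$ fault-tolerant circuit that fits on it. The probability of issuing a false certificate is at most $\eta$.

We close by showing that the test accepts noise well beyond the summable case.

\begin{proposition}[Nonsummable noise that passes]\label{prop:examples}
Under \textup{(U)}, $\E X_s\le Cs\alpha_2$. Moreover, suppose the Pauli terms of $H$ are partitioned as $H=H'+H''$, with
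\begin{equation*}
\max_i\sum_{\bP:\,i\in\supp\bP}|h'_{\bP}|\le\lambda,\qquad\max_i\|H_i''\|_2\le\varepsilon,\qquad\lambda\ge1 .
\end{equation*}
Then $v\le C(\varepsilon+\lambda^2/\sqrt n)$.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:projectors} and $\|e^{s\cL^\dagger}(\sigma_i^a)-\sigma_i^a\|_2\le s\|\cL^\dagger(\sigma_i^a)\|_2\le Cs\alpha_2$.

By Lemma~\ref{lem:growth}, deleting $H''$ changes each $(\cL^\dagger)^2(\sigma_i^a)$ by at most $C\varepsilon$ in $2$-norm. It thus changes $g_2$ by at most $C\varepsilon$ in $L^2$. For the remaining generator, $ng_2$ is a sum over pairs of overlapping terms. Each summand depends only on the coordinates in the two supports, and is bounded by $C$ times the product of the two strengths. Changing one coordinate therefore changes $g_2$ by at most $C\lambda^2/n$. The Efron--Stein inequality bounds its variance by $C\lambda^4/n$.
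\end{proof}

For example, place the qubits at distinct points of $\mathbb Z^d$. Suppose that, for some fixed $\zeta>0$, the terms of diameter greater than $R$ satisfy $\max_i\|H_i''\|_2=\cO(R^{-\zeta})$. Cauchy--Schwarz gives $\lambda^2=\cO(R^{d(k-1)})$ for the other terms. Taking $R=n^{1/(4dk)}$ yields $v\le n^{-\Omega(1)}$. If the noise is unital and $t\alpha_2$ is a sufficiently small constant, then for large $n$ Algorithm~\ref{alg} accepts with probability at least $1-\eta$ at $\delta=\exp(-n^{\Omega(1)})$. This holds for every fixed $k$, although $\alpha_1$ may grow polynomially with $n$.

\end{document}
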